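# Fine Partitions Need $s$ Layers: An Exact Depth Hierarchy for Hierarchical Mixtures-of-Experts with Stick-Breaking Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hierarchical mixtures-of-experts (HME) on $[0,1]^s$, $s\ge2$, built from $k$ layers of stick-breaking gates with affine log-odds. These are the binary logistic trees of Horton–Strahler number at most $k$. Put $d=s+2^{1-k}$ if $k<s$, and $d=s$ if $k\ge s$. We prove that the number of leaves such a tree needs to cut the cube into cells of diameter $\delta$ has exact order $\delta^{-d}$. Hence the gating condition behind the approximation rates of Jiang and Tanner holds for these gates if and only if $k\ge s$.

The same exponent governs three approximation problems. Under the general hypotheses of Jiang and Tanner, $m$ experts give $L_p$ error $O(m^{-2/d})$, and this is sharp up to logarithms for an admissible family which is not exponential. For exponential families with at least three support points, bounded expert parameters, and any $C^4$ target in the Sobolev ball whose Hessian is definite at some point, the best Kullback-Leibler divergence is $m^{-8/d+o(1)}$. In logistic regression, a certain periodic mean function of frequency $N$ needs order $N^d$ experts at a fixed small accuracy. In contrast, for exponential families, $2+\log_2s$ layers already give the divergence rate $O(m^{-4/s})$ over the whole Sobolev ball.

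## 1 Introduction

The Mixtures-of-Experts model of Jacobs, Jordan, Nowlan and Hinton (1991) combines simple regression models with weights that depend on the predictor. In the Hierarchical Mixtures-of-Experts (HME) model of Jordan and Jacobs (1994), these weights come from a tree of gates. Jiang and Tanner (1998, 1999) showed that $m$ generalized linear experts approximate a twice differentiable regression model in $s$ variables with Kullback-Leibler (KL) divergence $O(m^{-4/s})$. The first of these papers also gives the $L_p$ rate $O(m^{-2/s})$.

Their main hypothesis, condition $A_{\mathcal S,p}$, asks that the gates can imitate a partition into $m$ cells of diameter $O(m^{-1/s})$. They verify it for rectangular trees with at most $s$ layers of multinomial logistic gates. The 1998 paper leaves aside trees of other shapes, and does not say whether $s$ layers are needed.

For multinomial gates one layer is enough, because a regular grid is a Voronoi diagram. The situation is different if every decision is binary. A gate with many outputs then becomes a sequence of yes-or-no splits, known as a stick-breaking gate [Ren, Du, Carin and Dunson (1991) and Rigon and Durante (2021)]. We determine what $k$ layers of such gates can do. The answer is expressed by
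$$
d=d(s,k)=\begin{cases}s+2^{1-k},&1\le k<s,\\ s,&k\ge s.\end{cases}\tag{1}
$$
Cells of diameter $\delta$ cost order $\delta^{-d}$ leaves. With four predictors, for example, one, two, three and four layers give the exponents $5$, $9/2$, $17/4$ and $4$. Every layer up to the $s$th saves a power of $\delta$, and later layers save none. Thus the $s$ layers of Jiang and Tanner are exactly what their condition requires of stick-breaking gates. Moreover their approximation theorems, in the generality in which they are stated, do not extend to binary logistic trees of arbitrary shape.

Earlier work on rates varies the experts or the targets. Zeevi, Meir and Maiorov (1998) treat smoother mean functions, Mendes and Jiang (2011) polynomial experts, and Norets (2010) general conditional densities. Li, Lin and Xu (2026) bound the error of oblique regression trees in terms of the cell diameter. Horiguchi, Chan and Ma (2022) compare lopsided and balanced stick-breaking trees as priors. The measure of shape that we use is the rank of Ehrenfeucht and Haussler (1989). We know of no published result that gives the approximation exponent as a function of this rank.

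There are two main difficulties. (i) An upper layer may cut off pieces of any convex shape, so a lower bound must compare slabs, needles and everything between. We charge each piece to the surface area that its removal destroys. This controls the two shortest dimensions of a typical piece, which is what an induction on the layers needs. (ii) For smooth targets, a matching upper bound requires the biases of neighboring experts to cancel, and no extra layer may be spent on this. We replace each split of the last layer by a short sequence of soft splits that is almost unbiased.

Several ingredients are classical. Cutting a ball into caps is standard in convex approximation [Dudley (1974) and Bárány and Larman (1988)], and a different peeling process is studied by Har-Peled and Lidický (2013). We also use the latent threshold form of a logistic split, the overdispersion of mixtures from an exponential family [Shaked (1980)], a lacunary series of Weierstrass type, and inverse probability weighting [Horvitz and Thompson (1952)].

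## 2 Notation and Definitions

### 2.1 The Target Densities

Let $\Omega=[0,1]^s$ with $s\ge2$. The distribution $\kappa$ of the predictor $\mathbf x$ is assumed to have a Lebesgue density bounded away from zero on $\Omega$. For $t\in\mathbb R$, let $\pi(t,\cdot)$ be a positive probability density on a response space $(A,\lambda)$, with mean $\psi(t)$ and second moment $\upsilon(t)$.

The Sobolev ball $W_2^\infty$ consists of the $h\in C^2(\Omega)$ whose partial derivatives of orders $0$, $1$ and $2$ have sup-norms adding up to at most one. The target associated with $h$ is $\varphi_h(\mathbf x,y)=\pi(h(\mathbf x),y)$. We write $\|\cdot\|_p$ for the norm of $L_p(\kappa\otimes\lambda)$, $1\le p<\infty$, and
$$
\mathrm{KL}(f,\varphi)=\int\varphi\log(\varphi/f)\,d\lambda\,d\kappa .
$$

For $h\in W_2^\infty$, the tangent plane $\ell$ at $\mathbf x_0$ satisfies $|h(\mathbf x)-\ell(\mathbf x)|\le|\mathbf x-\mathbf x_0|^2$. Its coefficients lie in $[-1,1]$ and are Lipschitz functions of $\mathbf x_0$, uniformly in $h$.

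### 2.2 Networks with $k$ Stick-Breaking Layers

Let $F(u)=e^u/(1+e^u)$. A *stick-breaking gate* with $n\ge1$ outputs is given by affine functions $u_1,\dots,u_{n-1}$ of $\mathbf x$, called its *splits*. Its output weights are
$$
F(u_j)\prod_{i<j}\{1-F(u_i)\}\quad(j<n),\qquad\qquad \prod_{i<n}\{1-F(u_i)\}.
$$
A *$k$-layer network* is a rooted tree of depth $k$ with such a gate at every internal node. The weight $g_J(\mathbf x)$ of a leaf $J$ is the product of the weights on its path. The network is *rectangular* if all gates in the same layer have the same number of outputs.

Fix $B\ge2$. The family $\Pi_{m,k}$ consists of the densities
$$
f(\mathbf x,y)=\sum_Jg_J(\mathbf x)\,\pi(h_J(\mathbf x),y),\qquad h_J(\mathbf x)=\alpha_J+\boldsymbol\beta_J^T\mathbf x,
$$
given by $k$-layer networks with at most $m$ leaves and with $(\alpha_J,\boldsymbol\beta_J)\in[-B,B]^{s+1}$. The gating parameters are unrestricted. The mean response is $\mu_f=\sum_Jg_J\psi(h_J)$.

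If each split is drawn as a node, a network becomes an HME with binary logistic gates. The *Horton–Strahler number* of a binary tree is $0$ at a leaf. At any other node it is the larger of the numbers of the two subtrees, plus one if they are equal. It is at most $k$ exactly when there is a path from the root to a leaf such that every subtree hanging from the path has number at most $k-1$. Since $1-F(u)=F(-u)$, the $k$-layer networks are precisely the binary logistic HMEs of Horton–Strahler number at most $k$.

### 2.3 Partitions

**Definition 1** *(Layered Partition).* A split is *hard* if $F(u)$ is replaced by $1\{u>0\}$. If all splits of a $k$-layer network are hard, its leaves divide any convex polytope $K$ into convex *cells*. This is a *$k$-layer partition* of $K$. The sets produced by a single hard gate are called its *pieces*.

We disregard null sets and identify cells with their closures. We write $|K|$ for volume and $|\partial K|$ for surface area. The letters $c$ and $C$ denote positive constants which may change from line to line. They never depend on $m$, $\delta$ or the network. Throughout, $d$ is given by (1).

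## 3 Results and Conditions

The first condition is that of Jiang and Tanner (1998), written for our gates.

**Condition 1** *(Fine Partitions, $A_{\mathcal S,p}$).* There is an increasing sequence of integers $m$, with bounded successive ratios, for which the following holds. The cube has a partition into $m$ sets $Q_J$ of diameter at most $Cm^{-1/s}$, and $k$-layer networks with $m$ leaves can make $\max_J\|g_J-1_{Q_J}\|_{L_p(\kappa)}$ arbitrarily small.

The other two conditions are alternative assumptions on $\pi$. The first collects the hypotheses on $\pi$ in the approximation theorems of Jiang and Tanner (1998).

**Condition 2** *(Bounded Family).* The function $\pi$ is continuous, and continuously differentiable in $t$. For $t$ in any bounded set, $\pi$, $1/\pi$ and $\partial_t\pi$ are bounded uniformly in $y$. The function $\psi$ is one-to-one and continuously differentiable, and $\upsilon$ is continuous.

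**Condition 3** *(Exponential Family).* We have $\pi(t,y)=\pi_0(y)\exp\{y\vartheta(t)-\Psi(\vartheta(t))\}$, where $\vartheta\in C^2(\mathbb R)$, $\vartheta'\neq0$, and $\vartheta$ takes values in the interior of the natural parameter space.

Our main theorem gives the cost of small cells at every depth.

**Theorem 1** *(Partition Exponent).* Let $s\ge2$ and $k\ge1$.

(a) For $0<\delta\le1$, the cube has a rectangular $k$-layer partition with at most $C\delta^{-d}$ leaves in which every cell has diameter at most $\delta$.

(b) For every $a\in(0,1]$ there is $c_a>0$ with the following property. If the cells of diameter at most $\delta$ in a $k$-layer partition of the cube have total volume at least $a$, then there are at least $c_a\delta^{-d}$ of them.

**Corollary 1.** Condition 1 holds if and only if $k\ge s$.

The next theorem shows what becomes of the rates of Jiang and Tanner under their hypotheses on $\pi$.

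**Theorem 2** *(Rates for Bounded Families).* Under Condition 2,
$$
\sup_{h\in W_2^\infty}\inf_{f\in\Pi_{m,k}}\|f-\varphi_h\|_p\le Cm^{-2/d},\qquad
\sup_{h\in W_2^\infty}\inf_{f\in\Pi_{m,k}}\mathrm{KL}(f,\varphi_h)\le Cm^{-4/d}.
$$
There is a family $\pi$ satisfying Condition 2 such that, for $h(\mathbf x)=|\mathbf x|^2/(5s)$, all $m\ge2$ and all $f\in\Pi_{m,k}$,
$$
\|f-\varphi_h\|_p\ge c\,m^{-2/d}(\log m)^{-4},\qquad \mathrm{KL}(f,\varphi_h)\ge c\,m^{-4/d}(\log m)^{-8}.
$$

That family is not exponential. For normal, Poisson and gamma experts, soft gates can cancel first-order errors. This doubles the exponent for smooth targets, and the dependence on $k$ is unchanged.

**Theorem 3** *(Exact Exponent in KL Divergence).* Assume Condition 3, with at least three points in the support of the response. Let $h\in W_2^\infty\cap C^4(\Omega)$ have a positive or negative definite Hessian at some point. Then for every $\varepsilon>0$,
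$$
c\,m^{-8/d}\le\inf_{f\in\Pi_{m,k}}\mathrm{KL}(f,\varphi_h)\le C_\varepsilon\,m^{-8/d+\varepsilon},
$$
with constants that may depend on $h$.

For a binary response, the hierarchy can be seen in the mean function.

**Theorem 4** *(Mean Response in Logistic Regression).* Let $\psi=F$, and place no bound on the expert parameters. There are a smooth $\mathbb Z^s$-periodic function $H$ and $\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and all integers $N\ge1$, the least number of experts in a $k$-layer network satisfying
$$
\int|\mu_f(\mathbf x)-F(H(N\mathbf x))|\,d\kappa\le\varepsilon
$$
lies between $cN^d$ and $C_\varepsilon N^d$.

The last theorem shows that, for exponential families, the rate $m^{-4/s}$ can survive the failure of Condition 1.

**Theorem 5** *(Logarithmic Depth for the Sobolev Rate).* Under Condition 3, if $k\ge\min\{s,\,2+\log_2s\}$, then
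$$
\sup_{h\in W_2^\infty}\inf_{f\in\Pi_{m,k}}\mathrm{KL}(f,\varphi_h)\le Cm^{-4/s}.
$$

We add three remarks.

(i) The lower bounds hold for all $k$-layer trees. The upper bounds need only rectangular ones.

(ii) The lower bounds remain valid if $F$ is replaced in the gates by any continuous distribution function. In particular they cover probit gates.

(iii) Definiteness of the Hessian is used through Lemma 4 below, and cannot be omitted there. For $s=2$ and $h=x_1x_2/4$, one layer of $m$ parallel strips gives $|h_J-h|=O(1/m)$ on each cell.

## 4 Proofs

### 4.1 Construction of the Partitions

Write $\mathbb B^n(R)$ for the ball of radius $R$ about the origin of $\mathbb R^n$.

**Lemma 1** *(Peeling).* Let $n\ge2$ and $0<t\le R$. One hard gate can divide $\mathbb B^n(R)$ into at most $C_n(R/t)^{(n+1)/2}$ pieces, each contained in a congruent copy of $\mathbb B^{n-1}(2\sqrt{Rt})\times[0,2t]$.

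*Proof.* Let $U$ be a $\sqrt{t/R}$-net of the unit sphere with at most $C_n(R/t)^{(n-1)/2}$ points. Put $R_i=R-it$. In round $i=1,\dots,\lfloor R/t\rfloor$, cut off the half-spaces $\{\mathbf u^T\mathbf x>R_i-t\}$, $\mathbf u\in U$, one after another.

For each $\mathbf x$ in the ball, some $\mathbf u\in U$ has $\mathbf u^T\mathbf x\ge|\mathbf x|-t/2$. So what remains after round $i$ lies in $\mathbb B^n(R_i)$. On the piece cut off by $\mathbf u$ in round $i$ we therefore have
$$
R_{i-1}-2t\le\mathbf u^T\mathbf x\le|\mathbf x|\le R_{i-1},
$$
which gives $|\mathbf x|^2-(\mathbf u^T\mathbf x)^2\le4Rt$. The final remainder lies in $\mathbb B^n(t)$. ∎

*Proof of Theorem 1(a).* We show by induction on $k$ that, for $R\ge1$, the set $\mathbb B^n(R)\times[0,2]^{s-n}$ has a rectangular $k$-layer partition with at most $CR^{d(n,k)}$ leaves and cells of diameter at most $C$.

If $k\ge n$, use one layer of parallel unit slabs for each of the first $n$ coordinates. If $k=1<n$, apply Lemma 1 with $t=1/R$. If $2\le k<n$, apply Lemma 1 with $t=1$, and then the induction hypothesis to each piece, with $n-1$, $k-1$ and $2\sqrt R$ in place of $n$, $k$ and $R$. The exponent of $R$ in the number of leaves is then
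$$
\tfrac12(n+1)+\tfrac12(n-1+2^{2-k})=n+2^{1-k}.
$$
Take $n=s$ and $R=C/\delta$, and rescale. ∎

### 4.2 The Lower Bound for Partitions

In this subsection all constants depend only on $n$, $k$ and $a$. By the theorem of John (1948), a convex body in $\mathbb R^n$ contains an ellipsoid whose $n$-fold dilate about its center contains the body. Consequently every convex polytope $P$ lies in a box with sides $L_1\ge\dots\ge L_n$ such that
$$
L_1\cdots L_n\le C|P|,\qquad L_1\le\operatorname{diam}P.\tag{2}
$$
The second property is obtained by shrinking the box until each face touches $P$. Fix such a box, and put $b_P=L_{n-1}$ and $t_P=L_n$. Surface area is monotone under inclusion of convex bodies, so $|\partial P|\le C|P|/t_P$.

**Lemma 2** *(Surface Area Budget).* If one hard gate divides a convex polytope $K\subset\mathbb R^n$, $n\ge2$, into pieces $P$, then
$$
\sum_P|P|\,\frac{t_P}{b_P^2}\le C|\partial K|.
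$$

*Proof.* Let $\mathbf n$ be the outer unit normal on $\partial P$. Let $\mathbf e$ be any unit vector in the plane of the two shortest axes of the box of $P$. Chords of $P$ parallel to $\mathbf e$ have length at most $\sqrt2\,b_P$. The integral $\int_{\partial P}|\mathbf n^T\mathbf e|$ is twice the area of the projection of $P$ along $\mathbf e$, so it is at least $\sqrt2|P|/b_P$. By the Cauchy-Schwarz inequality,
$$
\int_{\partial P}(\mathbf n^T\mathbf e)^2\ge\frac{2|P|^2}{b_P^2|\partial P|}\ge c|P|\frac{t_P}{b_P^2}.\tag{3}
$$

Suppose that $P$ is cut from the current remainder $K'$, leaving a polytope $K''$ with nonempty interior. Let $\Gamma$ be the common facet of $P$ and $K''$, and let $\boldsymbol\nu$ be its unit normal pointing into $P$. Since $\mathbf e$ ranges over a plane, we may choose $\mathbf e\perp\boldsymbol\nu$. From $\int_{\partial P}\mathbf n=0$ we get $|\Gamma|=\int_{\partial P\setminus\Gamma}\mathbf n^T\boldsymbol\nu$. Therefore
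$$
|\partial K'|-|\partial K''|=\int_{\partial P\setminus\Gamma}(1-\mathbf n^T\boldsymbol\nu)
=\frac12\int_{\partial P\setminus\Gamma}|\mathbf n-\boldsymbol\nu|^2
\ge\frac12\int_{\partial P}(\mathbf n^T\mathbf e)^2 .
$$
For the last piece, the left side of (3) is at most its own surface area. Adding over all pieces, the surface areas telescope, and (3) gives the result. ∎

**Lemma 3** *(Counting Small Cells).* Let $1\le k<n$ and $0<a\le1$. Let $K\subset\mathbb R^n$ be a convex polytope, and put $w(K)=|K|/|\partial K|$. Suppose that $\mathcal C$ is a family of cells of a $k$-layer partition of $K$, each of diameter at most one, with total volume at least $a|K|$. Then
$$
\operatorname{card}\mathcal C\ge c\,|K|\,w(K)^{2^{1-k}}.
$$

*Proof.* Put $w=w(K)$ and $\theta=2^{1-k}$, and let $C_1$ be the constant of Lemma 2. Call a piece $P$ of the first layer *good* if members of $\mathcal C$ fill at least the fraction $a/2$ of it and
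$$
b_P^2\ge\frac{a}{4C_1}\,w\,t_P.\tag{4}
$$
The pieces failing the first requirement contain at most $a|K|/2$ of the volume of $\mathcal C$. By Lemma 2, those failing (4) have total volume at most $a|K|/4$. Hence the good pieces have total volume at least $a|K|/4$. It suffices to show that each good piece $P$ contains at least $c|P|w^\theta$ members of $\mathcal C$. We use induction on $k$, for all $n$ and $a$ at once.

If $k=1$, a good piece belongs to $\mathcal C$. By (2), all sides of its box are at most one. Then (4) gives $|P|\le t_P\le C/w$, which is the required bound.

Let $k\ge2$. Write $b=b_P$, $t=t_P$ and $M=L_1\cdots L_{n-1}$. Slice $P$ by the hyperplanes orthogonal to the shortest axis of its box. The slices $P_z$ are indexed by an interval of length $t$, and each has $(n-1)$-dimensional volume at most $M$. By (2), the members of $\mathcal C$ inside $P$ have total volume at least $2a'Mt$, where $a'>0$ depends only on $a$ and $n$. So the set $I$ of heights at which they cover at least $a'M$ of the slice has measure at least $a't$. We remove from $I$ the finitely many heights whose slice lies in a cutting hyperplane.

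For $z\in I$ we have $|P_z|\ge a'M$. Comparison with the section of the box gives $|\partial P_z|\le2nM/b$, so $w(P_z)\ge cb$. The remaining layers induce a $(k-1)$-layer partition of $P_z$, in which the slices of members of $\mathcal C$ fill at least the fraction $a'$. By the induction hypothesis in dimension $n-1$, at least $cMb^{2\theta}$ members of $\mathcal C$ inside $P$ meet $P_z$.

A maximal subset of $I$ with mutual distances greater than one has at least $\max\{1,a't/2\}$ points. No member of $\mathcal C$ meets two of the corresponding slices. Using $M\ge|P|/t$ and (4), the number of members of $\mathcal C$ inside $P$ is at least
$$
c\max\{1,t\}\,Mb^{2\theta}\ge c\,|P|\,w^\theta\max\{1,t\}\,t^{\theta-1}\ge c\,|P|\,w^\theta .
$$
The last step holds because $0\le\theta\le1$. ∎

*Proof of Theorem 1(b).* For $k<s$, apply Lemma 3 to $K=\delta^{-1}\Omega$, for which $|K|=\delta^{-s}$ and $w(K)=1/(2s\delta)$. For $k\ge s$, note that a cell of diameter at most $\delta$ has volume at most $\delta^s$. ∎

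### 4.3 Passing Between Hard and Soft Splits

A hard split is the almost everywhere limit of the soft splits obtained by multiplying its affine function by a large constant. Under Condition 2 or 3 we have $|\log(\varphi_h/f)|\le C(1+|y|)$, and under Condition 2 the densities are bounded. By dominated convergence, we may use hard splits in all upper bounds.

Conversely, attach an independent random variable $Z$ with distribution function $F$ to each split of a soft network, and replace $F(u)$ by $1\{u>Z\}$. This gives a random $k$-layer partition $\{\widetilde Q_J\}$ with
$$
g_J(\mathbf x)=\Pr(\mathbf x\in\widetilde Q_J).\tag{5}
$$
Suppose that the network has at most $m$ leaves, and restrict the partition to a fixed subcube $\Omega'$. Theorem 1(b), with $a=1/2$, shows that in every realization
$$
\text{cells of diameter at least }cm^{-1/d}\text{ fill at least half of }\Omega'.\tag{6}
$$

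We also need an elementary fact. Let $\mathbf p,\mathbf q$ realize the diameter $\Delta$ of a cell $Q$. Put $Q'=\frac12Q+\frac14(\mathbf p+\mathbf q)$ and $\mathbf v=\frac14(\mathbf p-\mathbf q)$. By convexity,
$$
|Q'|=2^{-s}|Q|,\qquad|\mathbf v|=\Delta/4,\qquad \mathbf x,\ \mathbf x\pm\mathbf v\in Q\ \text{ for all }\mathbf x\in Q'.\tag{7}
$$

*Proof of Corollary 1.* For $k\ge s$, use regular grids.

For the converse, (7) gives $\int_Q|\mathbf x-\mathbf z|\,d\mathbf x\ge c|Q|\Delta$ for every point $\mathbf z$, because $|\mathbf x+\mathbf v-\mathbf z|+|\mathbf x-\mathbf v-\mathbf z|\ge\Delta/2$. By (5) and (6), every network with $m$ leaves and all points $\mathbf x_J$ satisfy
$$
\sum_J\int g_J(\mathbf x)\,|\mathbf x-\mathbf x_J|\,d\kappa\ge cm^{-1/d}.
$$
Under Condition 1, choosing $\mathbf x_J\in Q_J$, the left side can be made $O(m^{-1/s})$ for arbitrarily large $m$. This forces $d=s$. ∎

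**Lemma 4** *(Misfit of the Experts).* Let $h\in C^2(\Omega)$ have a definite Hessian at some point. There is $c>0$ such that, for every $k$-layer network with at most $m$ leaves and all affine functions $h_J$,
$$
\int\sum_Jg_J\,1\{|h_J-h|\ge cm^{-2/d}\}\,d\kappa\ge c .
$$

*Proof.* After a change of sign, all eigenvalues of the Hessian are at least some $\gamma>0$ on a subcube $\Omega'$. Let $Q=\widetilde Q_J\cap\Omega'$ have diameter $\Delta$, and put $e=h-h_J$. For $\mathbf x\in Q'$,
$$
e(\mathbf x+\mathbf v)-2e(\mathbf x)+e(\mathbf x-\mathbf v)\ge\gamma\Delta^2/16 .
$$
So $|e|\ge\gamma\Delta^2/64$ at one of these three points. By (7), this inequality holds on a subset of $Q$ of volume at least $2^{-s}|Q|/3$. Sum over the cells in (6) and take expectations, using (5). ∎

### 4.4 Proof of Theorem 2

For the upper bounds we follow Jiang and Tanner, placing a tangent plane of $h$ on each cell of Theorem 1(a). By Condition 2, $|f-\varphi_h|\le C\delta^2$. That condition also makes $\lambda$ finite and bounds $f$ away from zero. Hence $\|f-\varphi_h\|_p\le C\delta^2$ and $\mathrm{KL}(f,\varphi_h)\le\int(f-\varphi_h)^2/f\le C\delta^4$. Take $\delta$ of order $m^{-1/d}$.

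For the lower bounds, let $\lambda$ be the uniform distribution on $A=[-1,1]$. Let $\cos_1$ be the cosine rescaled to have period one, put $T=8(s+1)B$, and define
$$
\pi(t,y)=1+\frac{y\tanh t}{4}+\frac14\sum_{j\ge1}\frac{\cos_1\!\big(2^j(|y|-t/T)\big)}{2^jj^2}.
$$
This is a density with values in $[1/2,3/2]$. Its derivative in $t$ is bounded and continuous, since $\sum j^{-2}<\infty$. The series is even in $y$, so $\psi(t)=(\tanh t)/12$. Thus Condition 2 holds.

The test function $G_{\mathbf x}(y)=\sum_{j\ge1}j^{-2}\cos_1(2^j(|y|-h(\mathbf x)/T))$ is bounded by $2$. Put $z_J=|h_J(\mathbf x)-h(\mathbf x)|/T$, which is at most $1/4$. By orthogonality,
$$
\int G_{\mathbf x}\,(\varphi_h-f)\,d\lambda=\frac18\sum_Jg_J(\mathbf x)\sum_{j\ge1}\frac{1-\cos_1(2^jz_J)}{2^jj^4}.
$$
All terms are nonnegative. If $z_J>0$, some $j\ge1$ has $1/4<2^jz_J\le1/2$, and its term in the inner sum is at least $2z_J\{\log_2(1/z_J)\}^{-4}$. Lemma 4 now gives $\|f-\varphi_h\|_1\ge cm^{-2/d}(\log m)^{-4}$. The stated bounds follow from Jensen's and Pinsker's inequalities. ∎

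### 4.5 Proof of Theorem 3

*Lower bound.* Write the second moment as a function of the mean, $\upsilon=\Upsilon\circ\psi$. Let $\Psi_i$ be the $i$th derivative of $\Psi$. Since $\Upsilon(\mu)=\Psi_2+\mu^2$ and $d\mu/d\vartheta=\Psi_2$,
$$
\Upsilon''=(\Psi_2\Psi_4-\Psi_3^2+2\Psi_2^3)/\Psi_2^3 .
$$
The numerator is the Gram determinant of $1$, $Y-\mu$ and $(Y-\mu)^2$. It is positive because the support has at least three points.

Put $G_{\mathbf x}(y)=y^2-\Upsilon'(\psi(h(\mathbf x)))\,y$. The values of $h$ and the $h_J$ lie in a fixed compact interval, on which $\Upsilon''\circ\psi$ and $|\psi'|$ are bounded away from zero. Hence
$$
\int G_{\mathbf x}\,(f-\varphi_h)\,d\lambda\ge c\,V(\mathbf x),\qquad V=\sum_Jg_J(h_J-h)^2 .
$$
Fourth moments are bounded on that interval. So the square of the left side is at most
$$
2\int G_{\mathbf x}^2\,(f+\varphi_h)\,d\lambda\int(\sqrt f-\sqrt{\varphi_h})^2d\lambda\le C\int\varphi_h\log(\varphi_h/f)\,d\lambda .
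$$
Lemma 4 gives $\int V\,d\kappa\ge cm^{-4/d}$. Therefore $\mathrm{KL}(f,\varphi_h)\ge c\int V^2d\kappa\ge cm^{-8/d}$.

The upper bound uses two lemmas.

**Lemma 5** *(Divergence of a Narrow Mixture).* Under Condition 3 there is $\gamma>0$ with the following property. Let $|t|\le1$, and let $f=\sum_Jg_J\pi(t_J,\cdot)$ be a mixture. Suppose that $|t_J-t|\le\gamma$ for all $J$ in a set $\mathcal R$ of total weight $1-\zeta\ge1/2$. Then
$$
\int\pi(t,y)\log\frac{\pi(t,y)}{f(y)}\,d\lambda\le C(M_1^2+M_2^2+\zeta),\qquad M_i=\sum_{J\in\mathcal R}g_J(t_J-t)^i .
$$

*Proof.* Let $f_1$ be the normalized mixture over $\mathcal R$. Since $f\ge(1-\zeta)f_1$, the left side is at most $2\zeta+\int\{f_1-\pi(t,\cdot)\}^2/f_1\,d\lambda$.

For $|t'-t|\le\gamma\le1$ we have $|\log\{\pi(t',y)/\pi(t,y)\}|\le C_0\gamma(1+|y|)$, with $C_0$ independent of $\gamma$. The first two derivatives of $\pi(t',y)$ in $t'$ are bounded by $C(1+y^2)\pi(t',y)$. By Taylor's formula, the last integral is at most
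$$
C(M_1^2+M_2^2)\int(1+y^2)^2e^{3C_0\gamma(1+|y|)}\pi(t,y)\,d\lambda .
$$
For small $\gamma$ this integral is bounded uniformly in $|t|\le1$, because $\vartheta([-1,1])$ is a compact subset of the interior of the natural parameter space. ∎

Fix an integer $r\ge3$. A *block* is a sequence of splits indexed, in a fixed order, by the pairs $(i,\mathbf b)$, where $1\le i\le r$ and $\mathbf b$ is a vector of $s$ nonnegative integers with sum at most $r$. The split $(i,\mathbf b)$ has odds
$$
o_{i,\mathbf b}=\tau^i\exp(\omega\,\mathbf b^T\mathbf z).
$$
Of the weight entering the block, this split removes the fraction
$$
w_{i,\mathbf b}=\frac{o_{i,\mathbf b}}{1+o_{i,\mathbf b}}\prod_{(i',\mathbf b')\text{ earlier}}\frac1{1+o_{i',\mathbf b'}}.
$$

**Lemma 6** *(An Almost Unbiased Block).* Let $q$ be a polynomial of degree at most three on $\mathbb R^s$, with coefficients bounded by $C_0$. For all sufficiently small $\omega>0$ there are numbers $c_{i,\mathbf b}$, bounded by $C\omega^{-3}$, such that
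$$
\Big|\sum_{i,\mathbf b}w_{i,\mathbf b}\,\{c_{i,\mathbf b}-q(\mathbf z)\}\Big|\le C\omega^{r-2}\qquad\text{whenever }0<\tau\le\omega,\ |\mathbf z|\le1 .
$$
The constant $C$ and the threshold for $\omega$ depend only on $r$, $s$ and $C_0$.

*Proof.* Put $\xi_l=e^{\omega z_l}-1$, so that $o_{i,\mathbf b}=\tau^i(1+\boldsymbol\xi)^{\mathbf b}$. As functions of $(\tau,\boldsymbol\xi)$, the $w_{i,\mathbf b}$ do not depend on $\omega$. They are analytic and bounded on a fixed complex polydisc about the origin. On the same polydisc, $\tilde q(\boldsymbol\xi)=q(\omega^{-1}\log(1+\boldsymbol\xi))$ is analytic and bounded by $C\omega^{-3}$.

Let $\mathcal T$ truncate a Taylor series to degree $r$ in $\tau$ and total degree $r$ in $\boldsymbol\xi$. The $o_{i,\mathbf b}$ form a basis of the truncated polynomials divisible by $\tau$. Now $\mathcal Tw_{i,\mathbf b}$ equals $o_{i,\mathbf b}$ plus terms of degree greater than $i$ in $\tau$. So the $\mathcal Tw_{i,\mathbf b}$ are also a basis, and we can solve
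$$
\sum c_{i,\mathbf b}\,\mathcal Tw_{i,\mathbf b}=\mathcal T\Big(\tilde q\sum w_{i,\mathbf b}\Big).
$$
The basis does not depend on $\omega$, so Cauchy's estimates give $|c_{i,\mathbf b}|\le C\omega^{-3}$.

The function $\sum w_{i,\mathbf b}(c_{i,\mathbf b}-\tilde q)$ is bounded by $C\omega^{-3}$ on the polydisc and has no Taylor terms of total degree at most $r$. In the stated range $\tau\le\omega$ and $|\xi_l|\le2\omega$, so it is $O(\omega^{-3}\omega^{r+1})$. ∎

*Upper bound.* Fix $0<\eta<1/2$, and choose $r$ with $\eta(r-5)\ge d+2$. For small $\delta$, put $\omega=1/\lceil\delta^{-\eta}\rceil$. Start from the partition of Theorem 1(a), and keep its first $k-1$ layers. We modify each gate of the last layer.

Let such a gate divide a polytope $K_0$ into the cells $P_1,\dots,P_n$, in this order, and let $K_j$ be the remainder after $j$ cuts. For $j<n$, write $P_j=K_{j-1}\cap\{u_j\ge0\}$. Scale the affine function $u_j$ so that its maximum on $K_{j-1}$ is one, attained at $\mathbf x_j$. For $j=n$, take $u_n\equiv1$ and any $\mathbf x_n\in P_n$.

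If $\mathbf x\in K_{j-1}$ and $u_j(\mathbf x)<0$, then $\mathbf x_j+(\mathbf x-\mathbf x_j)/(1-u_j(\mathbf x))$ lies in $P_j$. Since $P_j$ has diameter at most $\delta$, the variable $\mathbf z_j=(\mathbf x-\mathbf x_j)/(2\delta)$ satisfies
$$
|\mathbf z_j|\le\max\{1,-u_j(\mathbf x)\}\qquad(\mathbf x\in K_{j-1}).\tag{8}
$$
Let $\ell_j$ be the tangent plane of $h$ at $\mathbf x_j$. For $|\mathbf z_j|\le1$ we have $h=\ell_j+\delta^2q_j(\mathbf z_j)+O(\delta^4)$, where $q_j$ is a cubic with bounded coefficients.

Replace the output $P_j$ of the gate by $2\omega^{-3}$ consecutive blocks. The $l$th of them uses
$$
\mathbf z=\mathbf z_j,\qquad \tau=\tau_{j,l}(\mathbf x)=\omega\exp\Big\{\frac{u_j(\mathbf x)-2}{\omega}+l\omega^2\Big\}.
$$
Its split $(i,\mathbf b)$ leads to the expert $\ell_j+\delta^2c_{i,\mathbf b}$, with the numbers that Lemma 6 gives for $q_j$. After all the blocks, place one final expert $\ell_n$. All log-odds are affine in $\mathbf x$, so this is still a single stick-breaking gate. The expert parameters lie in $[-B,B]$ for small $\delta$. The whole network has at most $C\delta^{-d}\omega^{-3}$ leaves.

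Fix $\mathbf x\in P_{j^*}$, so that $\mathbf x\in K_{j-1}$ for all $j\le j^*$. The last block belonging to $j^*$ has $\tau\ge\omega$. Let $(j_0,l_0)$ be the first block with $\tau\ge\omega$, so that $j_0\le j^*$. The experts fall into three groups.

*Experts from block $(j_0,l_0)$ onward.* Since $u_{j_0}(\mathbf x)\le1$, we have $l_0\ge\omega^{-3}$. Each of the $\omega^{-2}$ preceding blocks has $\tau\ge\omega/e$ and contains a split with odds $\tau$. So this group has total weight at most $(1+\omega/e)^{-1/\omega^2}\le e^{-1/(4\omega)}$.

*Earlier blocks with $u_j(\mathbf x)<-1$.* Here $\tau\le e^{-|u_j|/\omega}$, and (8) gives $|\mathbf z_j|\le|u_j|$. Every split in these blocks has odds at most $\exp\{-|u_j|(1/\omega-r\omega)\}\le e^{-1/(2\omega)}$. The number of splits is polynomial in $1/\delta$. Hence the first two groups together have weight $\zeta=O(\delta^8)$.

*Earlier blocks with $u_j(\mathbf x)\ge-1$.* Call this group $\mathcal R$. Here $\tau<\omega$ and $|\mathbf z_j|\le1$, so $|h_J-h|\le C\delta^2\omega^{-3}$. Apply Lemma 6 to each block, multiply by the weight entering it, and sum. By the choice of $r$,
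$$
\Big|\sum_{J\in\mathcal R}g_J(h_J-h)\Big|\le C\delta^{-d}\omega^{-3}\cdot\delta^2\omega^{r-2}+C\delta^4\le C\delta^4 .
$$

Lemma 5 now gives $\mathrm{KL}(f,\varphi_h)\le C\delta^8\omega^{-12}\le C\delta^{8-12\eta}$, with at most $C\delta^{-d-3\eta}$ experts. Taking $\eta$ small completes the proof. ∎

### 4.6 Proof of Theorem 4

For any smooth periodic $H$, the upper bound follows from Theorem 1(a) with $\delta=c\varepsilon/N$ and constant experts.

For the lower bound, put $\rho=1/(6s^{3/2})$. Divide $\Omega$ into $N^s$ equal cubes, and let $E$ be the union of the concentric cubes of side $\rho/N$. Thus $|E|=\rho^s$. Choose a smooth periodic $H$, independent of $N$, with $\int|F(H(N\mathbf x))-1_E|\,d\mathbf x\le\rho^s/8$. If $\varepsilon_0$ is small enough, a network as in the theorem has $\int|\mu_f-1_E|\,d\mathbf x\le\rho^s/4$.

Randomize the gates as in (5). Give each expert an independent logistic threshold $Z_J$ as well, and put
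$$
S_J=\widetilde Q_J\cap\{h_J>Z_J\},\qquad S=\bigcup_JS_J .
$$
Then $\mu_f(\mathbf x)=\Pr(\mathbf x\in S)$, so $\int|\mu_f-1_E|\,d\mathbf x$ is the expected volume of $S\,\triangle\,E$. Fix a realization with $|S\,\triangle\,E|\le\rho^s/4$.

A convex body $Q$ of diameter $\Delta$ has extent at least $\Delta/\sqrt s$ along some coordinate axis. The area of its sections orthogonal to that axis is a unimodal function of the height, by Brunn's theorem. This area is at most $s^{3/2}|Q|/\Delta$, because $Q$ contains the cones joining any section to two extreme points. This has two consequences.

(a) Any subset of $Q$ of diameter at most $1/N$ has volume at most $s^{3/2}|Q|/(N\Delta)$.

(b) We have $|Q\cap E|\le\rho\{1+2s^{3/2}/(N\Delta)\}|Q|$. Indeed, $E$ lies in slabs of width $\rho/N$ and period $1/N$. A Riemann sum of mesh $1/N$ of a unimodal function exceeds its integral by at most $2/N$ times its maximum.

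By (b), each $S_J$ of diameter at least $1/N$ satisfies $|S_J\cap E|\le|S_J\setminus E|$. So the $S_J$ of diameter less than $1/N$ have total volume at least $|E|-|S\,\triangle\,E|\ge3\rho^s/4$.

Put $D=4s^{3/2}\rho^{-s}$. By (a), those among them whose cell $\widetilde Q_J$ has diameter greater than $D/N$ contribute at most $\rho^s/4$. Hence the cells of diameter at most $D/N$ have total volume at least $\rho^s/2$. By Theorem 1(b), there are at least $cN^d$ of them. ∎

### 4.7 Proof of Theorem 5

If $k\ge s$, use tangent planes on a grid and Lemma 5. Otherwise put $j=k-2$ and $n=s-j$. Then $2^j\ge s$ and $j\ge2$, so $n\le s-2$.

In each of the first $j$ layers apply Lemma 1 with $t=1$, as in Section 4.1, starting from $\delta^{-1}\Omega$. The successive radii are $R_0=\sqrt s/\delta$ and $R_{i+1}=2\sqrt{R_i}$. Layer $i+1$ has at most
$$
CR_i^{(s-i+1)/2}\le CR_i^{s-i}/R_{i+1}^{s-i-1}
$$
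outputs per gate. Put $R=R_j$, so that $R\le C\delta^{-1/s}$. After scaling back, we have at most $C\delta^{-s}R^{-n}$ pieces. Each has diameter at most $CR\delta$ and is covered by $N\le CR^n$ disjoint cubes of side $\delta$.

Fix a piece $P$, and let $\ell$ be the tangent plane of $h$ at a point of $P$. Let $\ell_i$ be the tangent plane at a point of $P$ in the $i$th cube, or $\ell_i=\ell$ if there is no such point. Layer $k-1$ chooses $i\in\{1,\dots,N\}$ with constant weights $1/N$. Layer $k$ uses $2s$ hard splits to cut off everything outside the $i$th cube. The parts cut off receive the expert $\ell$, and the cube receives $\ell+N(\ell_i-\ell)$. In all there are $O(\delta^{-s})$ experts.

The coefficients of $N(\ell_i-\ell)$ are $O(R^{n+1}\delta)=O(\delta^{1/s})$, so the experts are admissible for small $\delta$. At a point of $P$ in the $i$th cube, the experts with positive weight satisfy $|h_J-h|\le CNR^2\delta^2\le C\delta$. At such a point we also have
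$$
\sum_Jg_J(h_J-h)=\ell_i-h=O(\delta^2),\qquad \sum_Jg_J(h_J-h)^2\le CNR^4\delta^4\le C\delta^2,
$$
where the last step uses $n+4\le2s$. Lemma 5 gives $\mathrm{KL}(f,\varphi_h)\le C\delta^4$. Take $\delta$ of order $m^{-1/s}$. ∎

## 5 Conclusions

We determined how many leaves an HME with $k$ stick-breaking layers needs to localize a predictor in $s$ dimensions. The exponent is $s+2^{1-k}$ for $k<s$, and it equals $s$ from the $s$th layer onward. The fine partition condition of Jiang and Tanner therefore requires exactly $s$ such layers. The same exponent fixes the approximation rate in the settings of Theorems 2, 3 and 4, where each of the first $s$ layers brings a polynomial gain.

Two limitations should be noted. (i) The bounds in Theorem 2 differ by powers of $\log m$, and those in Theorem 3 by a factor $m^\varepsilon$. (ii) For exponential families we have not determined the least number of layers that gives the rate $m^{-4/s}$ over all of $W_2^\infty$. Theorem 5 bounds it by $\lceil2+\log_2s\rceil$, and we do not know whether it must grow with $s$.
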